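# Alternating Estimation Matches Generalized Least Squares in High-Dimensional Seemingly Unrelated Regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-response linear models in which each response may have its own coefficients and the noise has an unknown, unstructured $m\times m$ covariance. The number of coefficients may be of order $m$ times the sample size, so the likelihood can be unbounded. We give a polynomial-time alternating estimator that uses $(1+\epsilon)n+O_\epsilon(m^{1+\epsilon}\log^6\kappa)$ samples, where $\kappa$ bounds the conditioning of the problem. With high probability, it estimates any given linear functional at least as accurately as generalized least squares with the true covariance and $n$ samples. This holds for every centered Gaussian design, with arbitrary unknown covariance, and needs no resampling. A term of order $m$ is unavoidable. The key step shows that, given slightly perturbed residual covariances, the noise remains symmetric and strongly log-concave.

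## 1 Introduction

When several responses are measured together, the residuals of one carry information about the noise in the others. We ask how much of this information can be used when the correlations are unknown. The model is

$$y_i=X_i\theta^*+\eta_i,\qquad \eta_i\sim\mathcal N(0,\Sigma_*),\qquad i=1,\dots,N, \tag{1}$$

with $y_i\in\mathbb R^m$ and $X_i\in\mathbb R^{m\times p}$. In the *pooled* model all responses depend on the same coefficients. In Zellner's *seemingly unrelated regressions* (SUR) [22], response $j$ has its own $d_j$ coefficients, $X_i$ is block diagonal, and $p=\sum_jd_j$. If $\Sigma_*$ is known, the minimax estimator from $n$ samples is generalized least squares (GLS),

$$\hat\theta_{\rm orc}=J_n(\Sigma_*)^{-1}\sum_{i\le n}X_i^T\Sigma_*^{-1}y_i,\qquad J_k(W)=\sum_{i\le k}X_i^TW^{-1}X_i .$$

We call it the oracle. Given the design, its error has law $\mathcal N(0,J_n(\Sigma_*)^{-1})$.

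When $\Sigma_*$ is unknown, one alternates between estimating $\theta^*$ and $\Sigma_*$ [16, 22]. This is asymptotically efficient in fixed dimension. Jain and Tewari [11] proved finite-sample bounds using fresh samples in each iteration. Chen and Banerjee [4] introduced alternating estimation (AltEst), whose steps need not minimize a joint objective, and treated general norm structures. They later removed resampling for alternating minimization [5]. To our knowledge, the efficiency guarantees in this line need the sample size to exceed the *total* complexity of $\theta^*$. Also, although [4] notes that (1) contains response-specific coefficients, its theorems assume $\mathbb E X^Tuu^TX\succ0$ for every unit $u$. This fails for every SUR design with $m\ge2$.

Work on SUR with many equations uses sparsity or shrinkage of the covariance or its inverse [7, 8, 19]. Tan, Romon and Bellec [18] estimate $\Sigma_*$ in Frobenius norm with proportionally many coefficients, for a shared design of known covariance. Such bounds do not give efficient GLS weights when $\Sigma_*$ is nearly singular, which is when GLS gains most.

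There is a real obstacle at total complexity. Take $m$ equations with $d$ independent Gaussian regressors each. GLS exists once $N\ge d$. But for $N\le md$ the regressors together span $\mathbb R^N$. Some $\theta$ then makes the $m$ residual vectors sum to zero, and the likelihood is unbounded.

In this paper we show that the oracle can still be matched. For any centered Gaussian design,

$$N=(1+\epsilon)\,n+O_\epsilon(m^{1+\epsilon}\log^6\kappa)$$

samples without $\Sigma_*$ are as good as $n$ samples with it, whenever the oracle exists. The dimension $p$ enters only through $n$ and $\log\kappa$. The result covers SUR with overlapping or correlated regressors, linear restrictions across equations, and the pooled model. The leading constant matters, because losing a fixed fraction of the sample can multiply the error by an arbitrarily large factor (Section 4). Our method for removing resampling uses no joint objective, which addresses a difficulty raised in [4, Section 2].

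Section 2 describes the algorithm and Section 3 its guarantees. Section 4 gives examples and an extension to norm-structured coefficients. Proofs are in the supplement.

## 2 Alternating Estimation for Seemingly Unrelated Regressions

The $X_i$ are independent copies of a centered matrix $X$ with jointly Gaussian entries, and are independent of the noise. The covariance of the entries is arbitrary and may be singular. Write

$$\Phi(V)=\mathbb E\,XVX^T,\qquad \Phi^*(U)=\mathbb E\,X^TUX .$$

Fix $\epsilon\in(0,1/10]$ and the oracle's sample size $n$. We are given a number $\kappa\ge10$ such that

$$\kappa^{-1}I\preceq\Sigma_*\preceq\kappa I,\qquad \Phi(I)\preceq\kappa I,\qquad \mathbb P\big(J_n(I)\succeq\kappa^{-1}I\big)\ge\tfrac12 . \tag{2}$$

Some $\kappa$ satisfies (2) whenever the oracle is defined. In particular $p\le mn$.

Let $\mathbf X\in\mathbb R^{mN\times p}$ stack the designs. For an $m\times m$ matrix $W$, boldface denotes $\mathbf W=I_N\otimes W$. For an $mN\times mN$ matrix $M$, let $\langle M\rangle$ be the average of its $N$ diagonal blocks. Set

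$$\zeta=(m/N)^{1/6},\qquad \sigma=\zeta^2/\sqrt m,\qquad \lambda=1/(N\kappa^4),\qquad T=\lceil\log_2(2N\kappa^6)\rceil .$$

For a working covariance $W\succ0$, define

$$Q(W)=(\mathbf W+\lambda^{-1}\mathbf X\mathbf X^T)^{-1},\qquad \hat{\mathsf S}(W)=\langle Q(W)\rangle^{-1},\qquad \mathcal M_W(\Delta)=\langle Q(W)\boldsymbol\Delta Q(W)\rangle .$$

Let $G_0,G_1,\dots$ be independent standard Gaussian elements of the space of symmetric $m\times m$ matrices with the Frobenius inner product.

**Algorithm 1: Debiased alternating estimation**

1. Compute the ordinary least squares estimate $\hat\theta_{\rm ols}$ and set $W_0=2N\kappa^5I$.
2. For $t=0,\dots,T-1$:
   - (a) Let $\hat\theta_t$ minimize $\sum_{i\le N}\|W_t^{-1/2}(y_i-X_i\theta)\|_2^2+\lambda\|\theta-\hat\theta_{\rm ols}\|_2^2$.
   - (b) With $r_i=W_t^{-1/2}(y_i-X_i\hat\theta_t)$, set $R_t=\frac1N\sum_ir_ir_i^T+\sigma G_t$.
   - (c) Solve the linear system $W_t^{1/2}\mathcal M_{W_t}(\hat\Sigma_t)W_t^{1/2}=R_t$ for a symmetric $\hat\Sigma_t$.
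   - (d) Set $W_{t+1}=\hat\Sigma_t+\epsilon\,\hat{\mathsf S}(W_t)$. If this is not positive definite, stop and return $\hat\theta_{\rm ols}$.
3. Return $\hat\theta=J_N(W_T)^{-1}\sum_iX_i^TW_T^{-1}y_i$ and $\hat V=(1-\epsilon/2)J_N(W_T)^{-1}$.

Every step uses the same $N$ samples, and the law of $X$ is never used. The small ridge in (a) only serves to start the iteration. Step (c) is Rao's MINQUE correction [15] for the bias of fitted residuals. In step (d), $\hat{\mathsf S}(W)$ approximates the covariance that an out-of-sample residual would have if the noise covariance were $W$. We only need to estimate $\Sigma_*$ accurately relative to this larger matrix.

## 3 Statistical Guarantees for Alternating Estimation

We analyze the coefficient step and the covariance step separately, and then combine them. Throughout, we assume (2) and

$$N\ge(1+5\epsilon)\,n+C_\epsilon\,m^{1+\epsilon}\log^6\kappa . \tag{3}$$

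The letter $C$ denotes absolute constants. The letters $K$ and $c$ denote positive constants depending only on $\epsilon$. The constant $C_\epsilon$ is chosen last and is sufficiently large. Put $\nu=(1-2\epsilon)N$ and $q=12/\epsilon$. Then (3) gives

$$n\le(1-\epsilon)\nu,\qquad \zeta\le N^{-\epsilon/7},\qquad Tm^{1/q}\zeta\ \text{ is below any prescribed }c . \tag{4}$$

The last claim holds because $(Tm^{1/q}\zeta)^6=T^6m^{1+\epsilon/2}/N$. We write $\|\cdot\|$ for the operator norm.

**Definition 1.** An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\exp(-N^c)$. This property survives polynomially many intersections.

**Definition 2 (Thompson distance).** For $W,W'\succ0$, $\operatorname{dist}(W,W')$ is the least $s\ge0$ with $e^{-s}W\preceq W'\preceq e^sW$.

### 3.1 Estimation of Coefficient Vector

The error of GLS is governed by the system

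$$S=W+\Phi(V),\qquad V^{-1}=\Lambda+k\,\Phi^*(S^{-1}) \tag{5}$$

in unknowns $S,V\succ0$, where $W\succ0$, $\Lambda\succeq0$ and $k>0$ are given. This is a matrix Dyson equation [10]. Without $W$ and $\Lambda$ it is the equation of operator scaling [9]. Write it as $S=W+F(S)$, with $F(S)=\Phi\big((\Lambda+k\Phi^*(S^{-1}))^{-1}\big)$.

**Lemma 1.** *If $S,S'\succ0$ satisfy $S\preceq W+F(S)$ and $S'\succeq W+F(S')$, then $S\preceq S'$. Hence (5) has at most one solution. If $\Lambda\succ0$, it has exactly one.*

Let $\mathsf S(W)$ be the solution $S$ for $\Lambda=\lambda I$ and $k=N$. By Lemma 1, $\mathsf S$ is monotone and $\mathsf S(bW)\preceq b\,\mathsf S(W)$ for $b\ge1$.

**Lemma 2.** *Let deterministic matrices satisfy (5) with an integer $k\le N$ and $V^{-1}\succeq\frac N2\Phi^*(S^{-1})$. Suppose that $W\succeq\frac\epsilon2S$ or $\Lambda\succeq\frac\epsilon2V^{-1}$. Then for each $a\in\mathbb R^p$, w.o.p.,*

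$$(\Lambda+J_k(W))^{-1}\preceq KV,\qquad \big|a^T(\Lambda+J_k(W))^{-1}a-a^TVa\big|\le K\zeta\,a^TVa .$$

**Theorem 1.** *For $W=\Sigma_*$, $\Lambda=0$ and $k=\nu$, system (5) has a unique solution $(S_\nu,V_\nu)$. Put $S^+=S_\nu/(1-2\epsilon)$ and $W^+=\Sigma_*+2\epsilon S^+$. For each $a\in\mathbb R^p$, w.o.p.,*

$$a^TJ_n(\Sigma_*)^{-1}a\ge(1-K\zeta)\,a^TV_\nu a,\qquad a^TJ_N(W^+)^{-1}a\le(1+K\zeta)\,a^TV_\nu a, \tag{6}$$

*and $J_N(I)^{-1}\preceq K\kappa^3I$.*

**Remark.** Since $J_N(\Sigma_*)^{-1}\preceq J_N(W^+)^{-1}$, the quantity $a^TV_\nu a$ lies essentially between the oracle's variances at $n$ and at $N$ samples. In some directions $W^+$ may exceed $\Sigma_*$ by a huge factor. Still, using it costs only an $O(\epsilon)$ fraction of the sample.

### 3.2 Estimation of Noise Covariance

The first result says that the linear system in step (c) is stable.

**Lemma 3.** *There is $c_0\in(0,\epsilon/10]$, depending only on $\epsilon$, with the following property. Let $\bar W$ be deterministic with $\bar W\succeq\epsilon\,\mathsf S(\bar W)$. Then w.o.p. $\operatorname{dist}(\hat{\mathsf S}(\bar W),\mathsf S(\bar W))\le K\zeta$, and*

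$$\|W^{-1/2}\Delta W^{-1/2}\|\le Km^{1/q}\,\|W^{1/2}\mathcal M_W(\Delta)W^{1/2}\|$$

*for all symmetric $\Delta$ and all $W$ with $\operatorname{dist}(W,\bar W)\le c_0$.*

The second result replaces resampling.

**Theorem 2.** *Let $z\sim\mathcal N(0,I_{mN})$ be independent of the $G_t$. For $t<T$, let $\mathcal A_t$ be an $mN\times mN$ matrix with $\|\mathcal A_t\|\le2$, chosen as any measurable function of $R_0,\dots,R_{t-1}$, and let*

$$R_t=\langle\mathcal A_tzz^T\mathcal A_t^T\rangle+\sigma G_t .$$

*Then w.o.p. $\|R_t-\langle\mathcal A_t\mathcal A_t^T\rangle\|\le C\zeta$ for all $t<T$. On this event, the conditional density of $z$ given $R_0,\dots,R_{T-1}$ is proportional to $e^{-U}$, where $U$ is an even polynomial and $\nabla^2U\succeq(1-\zeta)I$.*

**Remark.** The theorem places no structure on the rule that chooses $\mathcal A_t$. It needs no contraction and no union bound over the $m(m+1)/2$ parameters of the weights. Adding noise so that data can be reused is an idea from adaptive data analysis and randomized selective inference [6, 20]. Evenness of the weights underlies Kakwani's proof that feasible GLS is unbiased [12]. Here the two ideas are combined with a curvature bound.

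### 3.3 Error Bound for Alternating Estimation

Let $\mathcal F$ be the $\sigma$-field generated by $\mathbf X,R_0,\dots,R_{T-1}$.

**Theorem 3 (Main result).** *Under (2) and (3), Algorithm 1 has the following properties for every $\theta^*\in\mathbb R^p$.*

*(i) On an $\mathcal F$-measurable event of overwhelming probability, every symmetric convex set $\mathcal K\subseteq\mathbb R^p$ satisfies*

$$\mathbb P(\hat\theta-\theta^*\in\mathcal K\mid\mathcal F)\ge\mathcal N(0,\hat V)(\mathcal K).$$

*(ii) For each $a\in\mathbb R^p$, w.o.p. $\ a^T\hat Va\le a^TJ_n(\Sigma_*)^{-1}a$.*

*Consequently, for all $a\in\mathbb R^p$ and $s>0$,*

$$\mathbb P\big(|a^T(\hat\theta-\theta^*)|>s\big)\le\mathbb P\big(|a^T(\hat\theta_{\rm orc}-\theta^*)|>s\big)+e^{-N^c}. \tag{7}$$

**Remark.** By (i), Gaussian confidence intervals based on $\hat V$ are valid up to $e^{-N^c}$. By (ii), they are w.o.p. no longer than the oracle's. For any fixed $M\succeq0$, applying (ii) to its eigenvectors gives, w.o.p.,

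$$\mathbb E\big[(\hat\theta-\theta^*)^TM(\hat\theta-\theta^*)\mid\mathcal F\big]\le\operatorname{tr}\big(MJ_n(\Sigma_*)^{-1}\big).$$

This covers Euclidean and prediction error.

The coefficient of $n$ in (3) cannot be below one, because the oracle is minimax. A term of order $m$ is also necessary.

**Lemma 4.** *Let $p=n=1$, $X\sim\mathcal N(0,I_m)$, $\kappa=(20m)^2$, and $\Sigma_*=I-uu^T+\kappa^{-1}I$ with $u$ an unknown unit vector. The oracle errs by at least $1/(2m)$ with probability at most $1/10$. Every estimator based on $N\le m-3$ samples does so with probability at least $1/4$, for some $(\theta^*,u)$.*

So the number of samples needed to match the oracle in every model lies between $\max(n,m-2)$ and the right side of (3). We do not know whether the factor $m^\epsilon\log^6\kappa$ can be removed. We have not optimized $C_\epsilon$, which is very large.

## 4 Examples and Structured Coefficients

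**Independent regressors.** Let $y_{ij}=x_{ij}^T\theta_j^*+\eta_{ij}$, with independent $x_{ij}\sim\mathcal N(0,I_{d_j})$. Then $V_\nu$ has diagonal blocks $(\tau_j/d_j)I$, where

$$\tau_j\big[(\Sigma_*+\operatorname{diag}\tau)^{-1}\big]_{jj}=\alpha_j,\qquad j=1,\dots,m, \tag{8}$$

and $\alpha_j=d_j/\nu$. Thus $\tau_j$ is the squared error for response $j$. Suppose all $\alpha_j$ equal $\alpha=d/\nu$.

- If $\Sigma_*=(1-\delta)\mathbf 1\mathbf 1^T+\delta I$, $m\ge2$ and $\alpha\le1/4$, then (8) gives $\tau_j\le4\alpha\delta$. This improves on ordinary least squares by a factor of order $1/\delta$. Theorem 3 attains it with $O(d)+\tilde O(m^{1+\epsilon})$ samples, far below $md$ when $d\gg m^\epsilon$ and $m$ is large.
- If $\Sigma_*$ consists of $2\times2$ blocks with unit variances and correlation $\rho$, as in the experiments of [4], then $\tau_j\to(2\alpha-1)_+/(1-\alpha)$ as $\rho\to1$. The error vanishes for $\nu>2d$ and stays of constant order for $d<\nu<2d$. A final fit on only half the data can therefore lose an unbounded factor.

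**Structured coefficients.** In this independent-regressor model, (8) also applies under general structure. The next result is coarser than Theorem 3 and does use resampling. It assumes only $\kappa^{-1}I\preceq\Sigma_*\preceq\kappa I$.

Suppose that for each $j$ we have a single-response estimator with the following guarantee. Given $b$ samples with independent Gaussian noise, and a bound $s^2$ on the noise variance, its squared error is at most $\alpha_js^2/4$ with probability at least $1-\beta$. Assume $0<\alpha_j<1$.

**Theorem 4.** *Equation (8) has a positive solution $\tau$. Put $L=\lceil2\log_2\kappa\rceil+1$. Without knowing $\Sigma_*$, an alternating procedure using $L(b+Cm+C\log(1/\beta))$ samples achieves $\|\hat\theta_j-\theta_j^*\|_2^2\le\tau_j$ for all $j$, with probability at least $1-L(m+1)\beta$.*

**Remark.** For the generalized Dantzig selector, [4, Corollary 2] gives $\alpha_j=C\Psi_j^2w_j^2/b$ under its sample size condition. Here $\Psi_j$ is the restricted norm compatibility and $w_j$ is the Gaussian width of the norm ball. So $b$ need only exceed the largest complexity of a single response. For $s_j$-sparse vectors one may take $\alpha_j=Cs_j\log(d_j/\beta)/b$. Up to logarithmic factors in sample size, $\tau$ is then the error of an oracle that knows $\Sigma_*$ and all supports.

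# Supplementary Material

## A Preliminaries

**Proposition A** ([2, Theorems 2.1 and 2.8]). *Let $L=L_0+\sum_jg_jH_j$ be a real symmetric matrix of dimension $h\ge2$, with independent standard Gaussian $g_j$ and $\|\sum_jH_j^2\|\le1$. Put $v^2=\sup_{\|M\|_F\le1}\sum_j\operatorname{tr}(H_jM)^2$. Let $L_{\rm free}=L_0\otimes1+\sum_jH_j\otimes s_j$, where $(s_j)$ is a free semicircular family with trace $\varphi$. For $t>0$:*

*(i) With probability at least $1-e^{-t^2}$, every eigenvalue of $L$ is within $C(v^{1/2}\log^{3/4}h+vt)$ of the spectrum of $L_{\rm free}$.*

*(ii) $\|\mathbb E(L-\mathrm it)^{-1}-(\mathrm{id}\otimes\varphi)(L_{\rm free}-\mathrm it)^{-1}\|\le v^2t^{-5}$.*

We realize $s_j=\ell_j+\ell_j^*$ on the full Fock space. Then $\ell_i^*\ell_j=\delta_{ij}$, each $\ell_j^*$ annihilates the vacuum vector, and $\varphi$ is the vacuum expectation.

**Proposition B.** *Let $z$ have density proportional to $e^{-U}$, where $U$ is an even polynomial and $\nabla^2U\succeq\rho I\succ0$. Then:*

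*(i) $(\mathbb E\nabla^2U)^{-1}\preceq\mathbb Ezz^T\preceq\rho^{-1}I$.*

*(ii) A 1-Lipschitz function of $z$ deviates from its mean by more than $t$ with probability at most $2e^{-\rho t^2/2}$.*

*(iii) $\mathbb P(z\in\mathcal K)\ge\mathcal N(0,\rho^{-1}I)(\mathcal K)$ for every symmetric convex $\mathcal K$.*

Part (i) is the Cramér–Rao and Brascamp–Lieb [3] inequalities, and (ii) is standard [13]. For (iii), the density is a Gaussian density times an even log-concave function. Apply the Gaussian correlation inequality [17] to $\mathcal K$ and the level sets of that function.

We use three further facts.

- A Lipschitz function on $\mathbb R$ acts on symmetric matrices with the same Lipschitz constant in Frobenius norm.
- The unit sphere of $\mathbb R^m$ has a net of size $9^m$ on which $\max_u|u^TMu|\ge\|M\|/2$ for every symmetric $M$.
- For each Schatten norm $\|\cdot\|_s$, Hölder's inequality and duality give

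$$\|\langle M\boldsymbol\Delta M'\rangle\|_s\le\|M\|\,\|M'\|\,\|\Delta\|_s . \tag{9}$$

## B Proofs for Section 3.1

### B.1 Proof of Lemma 1

By (2), $\Phi^*(I)\succ0$, so $F$ is well defined. It is monotone, and $F(bS)\preceq bF(S)$ for $b\ge1$. Let $b$ be the least number with $S\preceq bS'$. If $b>1$, then

$$S\preceq W+bF(S')\preceq bS'-(b-1)W,$$

which contradicts minimality. If $\Lambda\succ0$, then $F\preceq\Phi(\Lambda^{-1})$. The iteration $S\mapsto W+F(S)$ started at $W$ is then increasing and bounded, so it converges to a solution. ∎

### B.2 Proof of Lemma 2

Put $Z=S^{-1/2}XV^{1/2}$, $A=S^{-1/2}WS^{-1/2}$ and $B=V^{1/2}\Lambda V^{1/2}$. The hypotheses give

$$\mathbb EZZ^T=I-A,\quad k\,\mathbb EZ^TZ=I-B,\quad \mathbb EZ^TZ\preceq\tfrac2NI,\quad \|I-A\|\,\|I-B\|\le1-\tfrac\epsilon2 .$$

From (2), the proof below uses only $p\le mN$. Let $\mathbf Z$ stack the $k$ copies of $Z$, and set

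$$L=\begin{pmatrix}I_k\otimes A&\mathbf Z\\ \mathbf Z^T&-B\end{pmatrix}=L_0+\sum_jg_jH_j,\qquad D=\begin{pmatrix}I&0\\0&-I\end{pmatrix}.$$

Then $DH_j=-H_jD$, $\ L_0=D+\sum_jH_jDH_j$, and $\|\sum_jH_j^2\|\le1$.

*The free model.* We use a factorization in the spirit of Lehner [14]. Let $Y=\sum_jH_j\otimes\ell_j$. Since $Y^*MY=\sum_jH_jMH_j$ for every matrix $M$,

$$L_{\rm free}=D+Y+Y^*+Y^*DY=(1+Y^*D)\,D\,(1+DY).$$

We have $\|Y\|\le1$, $(DY)^2=-Y^2$, and

$$\|Y^2\|^2=\Big\|\sum_{i,j}H_iH_j^2H_i\Big\|\le\|I-A\|\,\|I-B\|\le1-\epsilon/2 .$$

The Neumann series gives $\|(1+DY)^{-1}\|\le8/\epsilon$, so $\|L_{\rm free}^{-1}\|\le64/\epsilon^2$. The operator $(1+Y^*D)^{-1}$ fixes every vector of the form $x\otimes\text{vacuum}$. Hence $(\mathrm{id}\otimes\varphi)L_{\rm free}^{-1}=D$.

*Transfer to $L$.* For $M\in\mathbb R^{m\times p}$, the matrix $ZM^T$ is $m\times m$, so

$$\mathbb E\,(\operatorname{tr}ZM^T)^2\le m\,\mathbb E\|ZM^T\|_F^2\le\frac{2m}N\|M\|_F^2 .$$

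The copies of $Z$ are independent, so $v^2\le4m/N=4\zeta^6$, whatever the covariance of the design.

Put $\gamma=\epsilon^2/128$. Proposition A(i) with $t=1/\zeta$ shows that w.o.p. $\|L^{-1}\|\le1/\gamma$. Let $f(x)=x/\max(x^2,\gamma^2)$. This function is bounded by $K$ and is $K$-Lipschitz, and w.o.p. $f(L)=L^{-1}$. On that event $\|f(L)-(L-\mathrm i\zeta)^{-1}\|\le K\zeta$, and elsewhere the difference is at most $K/\zeta$. Likewise $\|L_{\rm free}^{-1}-(L_{\rm free}-\mathrm i\zeta)^{-1}\|\le K\zeta$. Proposition A(ii) with $t=\zeta$ now gives

$$\|\mathbb Ef(L)-D\|\le K\zeta . \tag{10}$$

By the bound on $v$,

$$(g_j)\mapsto f(L)\ \text{ is }K\sqrt{m/N}\text{-Lipschitz in Frobenius norm}. \tag{11}$$

Gaussian concentration therefore gives $|x^T(f(L)-D)x|\le K\zeta$ w.o.p., for each unit $x$. The lower right block of $L^{-1}$ is $-V^{-1/2}(\Lambda+J_k(W))^{-1}V^{-1/2}$, and both claims follow. ∎

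### B.3 Proof of Theorem 1

Let $(S,V)$ solve (5) with $W=\Sigma_*$, $k=\nu$ and $\Lambda=\mu I$, where $\mu\ge0$. The same pair solves (5) with $k=n$ and

$$\Lambda'=\mu I+(\nu-n)\Phi^*(S^{-1})\succeq\epsilon V^{-1}.$$

By Lemma 2, w.o.p.

$$a^TJ_n(\Sigma_*)^{-1}a\ge a^T(\Lambda'+J_n(\Sigma_*))^{-1}a\ge(1-K\zeta)\,a^TVa . \tag{12}$$

By (2), the left side is at most $\kappa^2\|a\|_2^2$ with probability at least $1/2$. As $V$ is deterministic, $V\preceq2\kappa^2I$.

For $0<\mu\le1$ a solution exists by Lemma 1, and it satisfies $V\succeq(I+\nu\Phi^*(\Sigma_*^{-1}))^{-1}$. A subsequential limit as $\mu\downarrow0$ gives $(S_\nu,V_\nu)$, which is unique by Lemma 1. Inequality (12) with $\mu=0$ is the first part of (6).

Next, direct substitution gives

$$S^+=W^++\Phi(V_\nu),\qquad V_\nu^{-1}=N\Phi^*((S^+)^{-1}),\qquad W^+\succeq2\epsilon S^+ . \tag{13}$$

Lemma 2 yields the second part of (6), and also $J_N(W^+)^{-1}\preceq K\kappa^2I$. Since $W^+\succeq\kappa^{-1}I$, we have $J_N(I)^{-1}\preceq\kappa J_N(W^+)^{-1}\preceq K\kappa^3I$. ∎

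## C Proofs for Section 3.2

### C.1 Proof of Lemma 3

Use the coordinates of B.2 for $W=\bar W$, $k=N$, $\Lambda=\lambda I$ and $S=\mathsf S(\bar W)$. In these coordinates $Q(\bar W)$ becomes

$$Q=(\mathbf A+\mathbf ZB^{-1}\mathbf Z^T)^{-1}=\mathbf S^{1/2}Q(\bar W)\mathbf S^{1/2}.$$

This is the upper left block of $L^{-1}$, and $\|Q\|\le1/\epsilon$ always. Write $\mathcal M(\Delta)=\langle Q\boldsymbol\Delta Q\rangle$.

Let $\tilde Q$ be the upper left block of $f(L)$. It is bounded by $K$ and equals $Q$ w.o.p. Exchanging the two therefore changes the expectations below by at most $K\zeta$ in operator norm.

*Step 1: the map $\hat{\mathsf S}$.* By (10), $\|\mathbb E\langle\tilde Q\rangle-I\|\le K\zeta$. By (11), $u^T\langle\tilde Q\rangle u$ is $K\sqrt m/N$-Lipschitz for unit $u$. It deviates from its mean by $\zeta$ with probability at most $2\exp(-m\zeta^{-10}/K)$. A union bound over the net gives $\|\langle Q\rangle-I\|\le K\zeta$ w.o.p. This is the first claim.

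*Step 2: the mean of $\mathcal M$.* Define

$$\mathcal B(\Delta)=\mathbb E\big[Z\,(N\,\mathbb E[Z^T\Delta Z])\,Z^T\big].$$

This map is completely positive and self-adjoint, and $\mathcal B(I)\preceq I-A\preceq(1-\epsilon)I$. By duality and interpolation, its norm is at most $1-\epsilon$ on every Schatten class.

Fix a symmetric $\Delta$ with $\|\Delta\|\le1$ and put $h=\sqrt\zeta$. Define

$$S_h=I+h\Delta,\qquad V_h=(B+N\,\mathbb EZ^TS_h^{-1}Z)^{-1},\qquad A_h=S_h-\mathbb EZV_hZ^T .$$

Expanding in operator norm gives $A_h=A+h(\Delta-\mathcal B\Delta)+O(h^2)$. In particular $A_h\succeq\frac\epsilon2S_h$. So these matrices satisfy the hypotheses of Lemma 2 for the design $Z$, with $\Lambda=B$.

Let $Q_h=(\mathbf A_h+\mathbf ZB^{-1}\mathbf Z^T)^{-1}$. Then (10), applied to these matrices, gives

$$\mathbb E\langle Q_h\rangle=S_h^{-1}+O(K\zeta)=I-h\Delta+O(K\zeta).$$

The resolvent identity gives $\langle Q_h\rangle=\langle Q\rangle-h\mathcal M(\Delta-\mathcal B\Delta)+O(Kh^2)$. Comparing the two, $\|\mathbb E\mathcal M(\Delta-\mathcal B\Delta)-\Delta\|\le K\sqrt\zeta$. This bound is deterministic, so

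$$\|\mathbb E\mathcal M(\Delta)-(\mathrm{id}-\mathcal B)^{-1}\Delta\|\le K\sqrt\zeta\,\|\Delta\|\quad\text{for all symmetric }\Delta . \tag{14}$$

*Step 3: fluctuations.* Let $\mathcal D=\mathcal M-(\mathrm{id}-\mathcal B)^{-1}$, a self-adjoint map. Let $P,P'$ be orthogonal projections of ranks $r\le l$. By (9), $|\operatorname{tr}P\mathcal D(P')|\le Kr$ always.

Since $\|\mathbf P\|_F=\sqrt{Nr}$, (11) shows that $\frac1N\operatorname{tr}(\mathbf P\tilde Q\mathbf P'\tilde Q)$ is $K\sqrt{rm}/N$-Lipschitz. It deviates from its mean by $\zeta\sqrt{rl}$ with probability at most $2\exp(-lm\zeta^{-10}/K)$.

The pairs $(P,P')$ of these ranks have an $N^{-2}$-net in operator norm of size $\exp(Clm\log N)$. Passing to the net changes $\operatorname{tr}P\mathcal D(P')$ by at most $Km/N^2$. Take a union bound over the nets and the ranks, and use (14). Then w.o.p., for all projections of any ranks $r$ and $l$,

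$$|\operatorname{tr}P\mathcal D(P')|\le K\min\{\sqrt{\zeta rl},\,r,\,l\}\le K\zeta^{1/q}\,r^{1-1/q}\,l^{1/q}. \tag{15}$$

The last step is the geometric mean of the first two bounds, with weights $2/q$ and $1-2/q$.

*Step 4: inversion.* A positive semidefinite $\Delta$ with eigenvalues $\delta_1\ge\dots\ge\delta_m\ge\delta_{m+1}=0$ equals $\sum_r(\delta_r-\delta_{r+1})P_r$, for projections $P_r$ of rank $r$. For $s\ge1$ we have $\delta_r\le r^{-1/s}\|\Delta\|_s$. Hence

$$\sum_r(\delta_r-\delta_{r+1})r^{1/s}=\sum_r\delta_r\big(r^{1/s}-(r-1)^{1/s}\big)\le\|\Delta\|_s\sum_{r\le m}\frac1r .$$

Apply this in (15) to the positive and negative parts of both arguments, with $s=q$ and its conjugate exponent. By duality and (4),

$$\|\mathcal D\Delta\|_q\le K\zeta^{1/q}\log^2(em)\,\|\Delta\|_q\le\tfrac18\|\Delta\|_q .$$

Also $\|(\mathrm{id}-\mathcal B)^{-1}\Delta\|_q\ge\frac12\|\Delta\|_q$.

If $\operatorname{dist}(W,\bar W)\le c_0$, then $e^{-c_0}Q(\bar W)\preceq Q(W)\preceq e^{c_0}Q(\bar W)$. So $Q$ changes by at most $Kc_0$ in the present coordinates. By (9), for small $c_0$ the map $\mathcal M$ changes by at most $1/8$ as an operator on the Schatten $q$-class. In these coordinates, therefore,

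$$\|\Delta\|\le\|\Delta\|_q\le4\|\mathcal M_W\Delta\|_q\le4m^{1/q}\|\mathcal M_W\Delta\| .$$

Finally $\operatorname{dist}(W,S)\le K$, so normalizing by $W$ instead of $S$ costs a factor $K$. ∎

### C.2 Proof of Theorem 2

Let $E_s(z)\in\mathbb R^{m\times N}$ have the blocks of $\mathcal A_sz$ as its columns, and put $M_s=E_sE_s^T/N$. We argue by induction on $t$. Suppose the claimed bound holds for all $s<t$. Since $\|\langle\mathcal A_s\mathcal A_s^T\rangle\|\le4$, we have $\|R_s\|\le5$.

Condition on $R_0,\dots,R_{t-1}$. This fixes $\mathcal A_0,\dots,\mathcal A_t$. By Bayes' formula, $z$ has density proportional to $e^{-U}$, where

$$U(z)=\frac12\|z\|_2^2+\frac1{2\sigma^2}\sum_{s<t}\|M_s(z)-R_s\|_F^2 .$$

This is an even polynomial. For a unit vector $x$, put $H_s=E_s(x)$, so that $\|H_s\|_F\le2$. Then

$$x^T\nabla^2U\,x=1+\frac1{\sigma^2}\sum_{s<t}\left[\frac{\|E_sH_s^T+H_sE_s^T\|_F^2}{N^2}+\frac2N\operatorname{tr}\big((M_s-R_s)H_sH_s^T\big)\right].$$

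Only the term containing $R_s$ can be negative, and it does not depend on $z$. Since $1/(\sigma^2N)=\zeta^2$, for every $z$ we get

$$1-40T\zeta^2\le x^T\nabla^2U\,x\le1+\zeta^2\sum_{s<t}(24\|M_s\|+40). \tag{16}$$

By (4), the left side is at least $1-\zeta$. So Proposition B applies to the conditional law.

For $s\le t$ and unit $u\in\mathbb R^m$, the function $\psi_{s,u}(z)=(u^TM_su)^{1/2}=\|E_s^Tu\|_2/\sqrt N$ is $2/\sqrt N$-Lipschitz. By B(i), $\mathbb E\psi_{s,u}^2\le4/(1-\zeta)$. By B(ii) and the net, $\mathbb E\|M_s\|\le C$, because $m\le N$.

Now (16) gives $\mathbb E\nabla^2U\preceq(1+C\zeta)I$. Both halves of B(i) then yield

$$\|\mathbb Ezz^T-I\|\le C\zeta,\qquad\text{and so}\qquad \|\mathbb EM_t-\langle\mathcal A_t\mathcal A_t^T\rangle\|\le C\zeta .$$

By B(ii), $\psi_{t,u}$ has variance at most $C/N$. It lies within $\zeta$ of its mean except with probability $2\exp(-N\zeta^2/C)=2\exp(-m\zeta^{-4}/C)$. A union bound over the net gives $\|M_t-\mathbb EM_t\|\le C\zeta$ w.o.p.

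Finally, $\|G_t\|\le C\sqrt m+1/\zeta$ w.o.p., so $\sigma\|G_t\|\le C\zeta$. This completes the induction. The constants do not grow with $t$, since earlier rounds enter only through $\|R_s\|\le5$. The last assertion is the lower bound in (16) with $t=T$. ∎

## D Proofs for Section 3.3

### D.1 Proof of Theorem 3

*Step 1: a deterministic trajectory.* Define $\bar W_0=W_0$ and $\bar W_{t+1}=\Sigma_*+\epsilon\,\mathsf S(\bar W_t)$. We have $\mathsf S(W_0)\preceq W_0+(\kappa/\lambda)I=\frac32W_0$ and $\Sigma_*\preceq W_0/2$. So $\bar W_1\preceq\bar W_0$, and by monotonicity the sequence decreases. Since $\mathsf S(W)\succeq W$, for every $t$,

$$\epsilon\,\mathsf S(\bar W_t)\preceq\bar W_t,\qquad \Sigma_*\preceq(1-\epsilon)\bar W_t . \tag{17}$$

By (13) and Lemma 1, $\mathsf S(W^+)\preceq S^+$. If $\bar W_t\preceq bW^+$ with $b\ge2$, then

$$\bar W_{t+1}\preceq\Sigma_*+b\epsilon S^+\preceq(b/2)W^+ .$$

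As $\bar W_0\preceq2N\kappa^6W^+\preceq2^TW^+$, we conclude that $\bar W_T\preceq W^+$.

*Step 2: the algorithm follows this trajectory.* By (17), Lemma 3 applies to each $\bar W_t$. Condition on a design for which its conclusions hold for all $t<T$, and for which $J_N(I)^{-1}\preceq K\kappa^3I$. Such designs occur w.o.p.

Write the stacked noise as $\boldsymbol\Sigma_*^{1/2}z$. The matrix $W_t$ is a function of $R_0,\dots,R_{t-1}$. By the Woodbury identity, the stacked residuals in step (b) equal $\mathcal A_tz$, where

$$\mathcal A_t=\mathbf W_t^{1/2}Q(W_t)\boldsymbol\Sigma_*^{1/2}-\mathbf W_t^{1/2}Q(W_t)\mathbf XJ_N(I)^{-1}\mathbf X^T\boldsymbol\Sigma_*^{1/2}.$$

Let $\delta_t=\operatorname{dist}(W_t,\bar W_t)$, and suppose $\delta_t\le c_0$. Then $\Sigma_*\preceq W_t$ by (17), so the first term has norm at most one. We also have $\|\mathbf W_t^{1/2}Q(W_t)^{1/2}\|\le1$ and $\|Q(W_t)^{1/2}\mathbf X\|\le\sqrt\lambda$. So the second term has norm at most $K\kappa^2\sqrt\lambda=K/\sqrt N\le\zeta$. Hence

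$$\|\mathcal A_t\|\le2,\qquad \big\|\langle\mathcal A_t\mathcal A_t^T\rangle-W_t^{1/2}\mathcal M_{W_t}(\Sigma_*)W_t^{1/2}\big\|\le3\zeta .$$

Apply Theorem 2 to the stopped process that uses $\mathcal A_t=0$ once $\delta_t\le c_0$ has failed. We show that, on the event of that theorem, it is never stopped.

Before stopping, step (c) gives $\|W_t^{1/2}\mathcal M_{W_t}(\hat\Sigma_t-\Sigma_*)W_t^{1/2}\|\le C\zeta$. By Lemma 3,

$$\pm(\hat\Sigma_t-\Sigma_*)\preceq Km^{1/q}\zeta\,W_t . \tag{18}$$

From its definition, $\hat{\mathsf S}$ is monotone, $\hat{\mathsf S}(W)\succeq W$, and $\hat{\mathsf S}(bW)\preceq b\,\hat{\mathsf S}(W)$ for $b\ge1$. In particular it does not increase Thompson distance. Put $W'=\Sigma_*+\epsilon\hat{\mathsf S}(W_t)$. The first claim of Lemma 3 gives $\operatorname{dist}(W',\bar W_{t+1})\le\delta_t+K\zeta$. Since $W'\succeq\epsilon W_t$, (18) shows that $W_{t+1}\succ0$ and

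$$\delta_{t+1}\le\delta_t+Km^{1/q}\zeta .$$

Starting from $\delta_0=0$ and using (4), we get $\delta_t\le KTm^{1/q}\zeta\le c_0$ for all $t\le T$. On these values of $(R_t)_{t<T}$, the stopped and the actual process have the same joint density with $z$. So the conclusions of Theorem 2 hold for the algorithm itself.

*Step 3: the final fit.* We have $\hat\theta-\theta^*=Hz$, where $H=J_N(W_T)^{-1}\mathbf X^T\mathbf W_T^{-1}\boldsymbol\Sigma_*^{1/2}$ is $\mathcal F$-measurable. By (17) and $c_0,\zeta\le\epsilon/10$,

$$\frac{HH^T}{1-\zeta}\preceq\frac{(1-\epsilon)e^{c_0}}{1-\zeta}\,J_N(W_T)^{-1}\preceq\hat V .$$

Apply Proposition B(iii) to the set $\{z:Hz\in\mathcal K\}$. By Anderson's inequality [1], enlarging a Gaussian covariance can only decrease the mass of $\mathcal K$. This proves (i).

For (ii), we have $W_T\preceq e^{c_0}W^+$. By (6), w.o.p.

$$a^T\hat Va\le(1-\tfrac\epsilon2)e^{c_0}(1+K\zeta)\,a^TV_\nu a\le(1-K\zeta)\,a^TV_\nu a\le a^TJ_n(\Sigma_*)^{-1}a .$$

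Taking $\mathcal K=\{x:|a^Tx|\le s\}$ and averaging gives (7). ∎

### D.2 Proof of Lemma 4

Given $X_1$, the oracle has variance at most $1/(\kappa(u^TX_1)^2)$. So its absolute error is stochastically smaller than $\kappa^{-1/2}$ times the modulus of a standard Cauchy variable. The stated probability is at most $4m/(\pi\sqrt\kappa)<1/10$.

For the lower bound, draw $u$ uniformly and remove the independent $\mathcal N(0,\kappa^{-1}I)$ part of the noise. This only makes estimation easier. The law of the noise matrix $E\in\mathbb R^{m\times N}$ is invariant under left rotations, and $E^TE$ is Wishart with $m-1$ degrees of freedom. Comparing with the Wishart density with $m$ degrees of freedom shows that $E$ has density

$$f(E)\propto\det(E^TE)^{-1/2}e^{-\|E\|_F^2/2}.$$

Therefore

$$\mathbb E\|\nabla\log f\|_F^2=\mathbb E\|E+E(E^TE)^{-1}\|_F^2=N(m-1)+2N+\frac N{m-N-2}\le m^2 .$$

The singular set of $f$ has codimension at least four, so almost every line in a given direction misses it. Changing $\theta^*$ from $0$ to $1/m$ shifts the responses by $\Xi/m$, where $\Xi=(X_1,\dots,X_N)$ is standard Gaussian and independent of $E$. Integrating along this shift bounds the total variation distance by

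$$\frac1{2m}\,\mathbb E\big|\operatorname{tr}(\Xi^T\nabla\log f)\big|\le\frac12 .$$

The two error probabilities thus sum to at least $1/2$. ∎

## E Proof of Theorem 4

The map $\tau\mapsto\big(\alpha_j/[(\Sigma_*+\operatorname{diag}\tau)^{-1}]_{jj}\big)_j$ is increasing. Its $j$-th coordinate lies between $\alpha_j/\kappa$ and $\alpha_j(\kappa+\tau_j)$. Since $\alpha_j<1$, iteration from zero converges to a solution of (8), and $\tau_j\ge\alpha_j/\kappa$.

Write $e_j=\|\hat\theta_j-\theta_j^*\|_2^2$. In the first round, fit each response separately with $s^2=\kappa$. This gives $e_j\le\kappa^2\tau_j$.

In each later round, a fresh residual vector has law $\mathcal N(0,S)$ with $S=\Sigma_*+\operatorname{diag}e$. A rescaled sample covariance of $C(m+\log(1/\beta))$ such vectors satisfies $S\preceq\hat S\preceq2S$ with probability at least $1-\beta$. For each $j$, let $u$ be the $j$-th column of $\hat S^{-1}$, scaled so that $u_j=1$. On $b$ further samples, shared by all $j$, form

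$$y_{ij}+\sum_{k\ne j}u_k\,(y_{ik}-x_{ik}^T\hat\theta_k).$$

This equals $x_{ij}^T\theta_j^*$ plus Gaussian noise independent of $x_{ij}$. The noise variance is $u^TSu-e_j\le u^T\hat Su=1/[\hat S^{-1}]_{jj}$. Apply the single-response estimator with this bound.

If $e\le\omega\tau$ coordinatewise with $\omega\ge1$, then $\hat S\preceq2\omega(\Sigma_*+\operatorname{diag}\tau)$. The new errors satisfy

$$e_j'\le\frac{\alpha_j}{4[\hat S^{-1}]_{jj}}\le\frac\omega2\,\tau_j .$$

Starting from $\omega=2^{L-1}\ge\kappa^2$, the remaining $L-1$ rounds give $e\le\tau$. A union bound gives the stated probability. ∎
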